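# A sharp noise transition in the copy complexity of stabilizer-state identification

Claude

*Autonomous unpublished manuscript*

## Abstract

A globally depolarized stabilizer state is promised to come from a known list of $N$ states. We determine, up to constant factors, the worst-case number of copies needed to identify it by adaptive single-copy stabilizer measurements. For fixed prime local dimension $p$ and retained weight $c$, the answer is $\Theta(\sqrt{\log N})$ when $c^2>p/(p+1)$, $\Theta((\log N)^{2/3})$ at equality, and $\Theta(\log N)$ below. The bounds are uniform through a critical window of width $(\log N)^{-1/3}$. This threshold was known as a property of one learning update. Here it binds every adaptive strategy of stabilizer measurements, with unlimited classical memory and computation. For fixed $c$ above threshold, collective measurements gain at most a constant factor. For qubits, Bell sampling retains the square-root rate at every fixed noise level. We also show that states prepared by $G$ Clifford gates have copy complexity $\Theta(\sqrt{G\log n})$ for $n\le G\le n^2/\log n$.

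**Keywords.** stabilizer learning; state discrimination; depolarizing noise; adaptive measurements; copy complexity.

## 1 Introduction

Bittel, Eisert, Gong, Mele and Schatzki [1] learn an $n$-qudit stabilizer state from $O(n)$ copies measured one at a time. Their update rotates the measurement frame so that more and more stabilizers of the target become diagonal. Schubr [2] showed that, under global depolarization, the number of diagonal stabilizers is a birth–death chain whose drift changes sign at $c^2=p/(p+1)$. That transition describes one algorithm.

We ask whether the same threshold governs the optimal number of copies for a learning problem. It does so for selection from a known list, because a partly aligned frame is already useful. If $k$ stabilizers are diagonal, every clean outcome satisfies $k$ linear constraints. It supplies about $k$ digits of evidence against a distant wrong candidate, although the learner does not know the constraints. In $T$ steps the chain reaches height of order $T$, $\sqrt T$ or $1$, according to the regime. The accumulated evidence is then of order $T^2$, $T^{3/2}$ or $T$. Equating it with $\log N$ suggests the three exponents.

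The proof has three parts. We first turn this mechanism into an algorithm for every list, including lists with many nearby states. We then show that no strategy of stabilizer measurements aligns a frame faster, up to a constant factor, during the first $\delta n^{1/3}$ copies. Finally, we transfer that limit to lists known to the learner.

### 1.1 Relationship to earlier work

We use the update of [1] and its transition law from [2]. For the class of all stabilizer states, linear copy bounds also follow from Bell sampling [3], and the collective qubit optimum is $n+O(1)$ [4].

For a list of $N$ states with overlaps bounded away from one, the general bound is $O(\log N)$ copies [5]. Classical shadows attain it on qubits with single-copy Clifford measurements [6]. To our knowledge, the $O(\sqrt{\log N})$ bound for arbitrary stabilizer lists is new even for noiseless copies and collective measurements. For states prepared by $G$ arbitrary gates, the copy complexity is linear in $G$ up to logarithms [7].

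The adaptive lower bounds of Hinsche and Helsen [8] and of Arunachalam and Schatzki [9] concern stabilizer testing. We need a different quantity: how well a short measurement record lets the learner align with the target. As in [8], we use the moment formula of Gross, Nezami and Walter [10]. A noise threshold in the Bell-sampling learner of Tang and Steckmann [11] was recently removed by a different algorithm [12]. The threshold studied here cannot be removed within its measurement model.

Postselecting on known stabilizers to raise fidelity is the idea behind stabilizer bootstrapping [13]. Truncating a likelihood ratio, as in Section 6, is a standard converse method [14].

### 1.2 The model and main conclusions

Fix a prime $p$ and $c_0\in(0,1]$. The learner receives copies of

$$\rho_s=c|s\rangle\langle s|+(1-c)\frac{I}{p^n},\qquad c_0\le c\le1, \tag{1}$$

where $c$ is known and $s$ belongs to a known list of $n$-qudit stabilizer states.

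A *stabilizer measurement* is a finite POVM whose elements are nonnegative multiples of stabilizer-state projectors. Every Clifford basis measurement is of this form. A *strategy* performs one stabilizer measurement on each copy, chosen using all earlier outcomes and private randomness.

For $N\ge2$, let $\mathsf T(N,c)$ be the least $T$ with the following property. For every $n$ and every list of at most $N$ states, some $T$-copy strategy identifies each member with probability at least $2/3$. Put

$$H=\log_2N,\qquad \mu=\frac{c^2}{p}-(1-c^2).$$

Our main result is $\mathsf T(N,c)=\Theta(T_*)$, with $T_*$ as follows.

| Noise regime | Condition | $T_*$ |
|---|---|---|
| Supercritical | $\mu\ge H^{-1/3}$ | $\sqrt{H/\mu}$ |
| Critical window | $\lvert\mu\rvert\le H^{-1/3}$ | $H^{2/3}$ |
| Subcritical | $\mu\le -H^{-1/3}$ | $\lvert\mu\rvert H$ |

All implied constants, and the positive constants $C$ and $\delta$, depend only on $p$ and $c_0$. Their values may change between statements. The relevant height scale is

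$$\kappa(T)=\begin{cases}\sqrt T+\mu T,&\mu\ge0,\\ \min\{\sqrt T,1/|\mu|\},&\mu<0.\end{cases}$$

Direct substitution gives

$$H\le T_*\kappa(T_*)\le2H,\qquad \sqrt H\le T_*\le H. \tag{2}$$

Theorem 3.4 proves the upper bound. Theorem 5.4 limits the alignment of every strategy, and Theorem 6.1 deduces the lower bound. Section 7 treats collective measurements and Clifford circuits.

## 2 Stabilizer geometry and the frame update

### 2.1 Frames and levels

Let $V=\mathbb F_p^{2n}$ be the space of Pauli labels, with symplectic form $[\cdot,\cdot]$ and symplectic complement $\perp$. For each label $w$, fix a Pauli operator $W_w$ with $W_w^p=I$. The set $\mathcal S_n$ of stabilizer states has size $p^n\prod_{i=1}^n(p^i+1)$.

A *frame* is a Lagrangian subspace $M\le V$, which we identify with its joint eigenbasis. Write $L_s$ for the frame containing the state $s$, and define

$$k_M(s)=\dim(M\cap L_s),\qquad \operatorname{dist}(L,M)=n-\dim(L\cap M).$$

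We call $k_M(s)$ the *level*. Two stabilizer states are *compatible*, written $\phi\sim s$, if their eigenvalues agree on $L_\phi\cap L_s$. Expanding the projector of $\phi$ over its stabilizer group gives

$$X_\phi(s):=p^n|\langle\phi|s\rangle|^2=\sum_{W\in\operatorname{Stab}(\phi)}\langle s|W|s\rangle=p^{\dim(L_\phi\cap L_s)}\,\mathbf 1\{\phi\sim s\}. \tag{3}$$

Exactly $\binom nk_p\,p^{(n-k)(n-k+1)/2}$ frames meet a given frame in dimension $k$ [15]. With $P_j=\prod_{i=1}^j(1-p^{-i})$, the level of a uniformly random state therefore has law

$$\pi_n(k)=\frac{P_n}{\prod_{i=1}^n(1+p^{-i})}\cdot\frac{p^{-k(k+1)/2}}{P_kP_{n-k}}=\Theta\big(p^{-k(k+1)/2}\big),\qquad 0\le k\le n. \tag{4}$$

### 2.2 The update

One round of the update in [1] measures two copies in the current frame $M$. If the outcomes coincide, the frame is kept. Otherwise their eigenvalues agree on a hyperplane of $M$, and the new frame is uniform among the $p$ other frames containing that hyperplane.

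By [2, Theorem 3.1 and its proof], conditional on the past, the level moves from $k$ to $k+1$ and to $k-1$ with respective probabilities

$$\frac{1-p^{k-n}}p\big[c^2+(1-c^2)p^{-k}\big]\qquad\text{and}\qquad(1-c^2)(1-p^{-k}). \tag{5}$$

Otherwise it stays at $k$.

## 3 An identification algorithm

Fix an integer $k_0\ge8/c_0$ with $p^{-k_0}\le c_0/(200p)$. Put $q=\lceil k_0+\kappa(T_*)/2\rceil$.

**Lemma 3.1 (Partial alignment).** *If $n\ge CT_*$, then $O(T_*)$ copies produce a frame $M$ with*

$$q\le k_M(s)\le k_0+2T_*$$

*with probability at least $\delta$. Conditional on its dimension, $D=M\cap L_s$ is a uniformly random subspace of $L_s$.*

*Proof.* Write $\kappa=\kappa(T_*)$. Apply a uniformly random initial Clifford $U$ and run $\ell$ rounds. Take $\ell=\lceil T_*\rceil$ if $\mu\ge0$, and $\ell=\lceil\kappa^2\rceil$ otherwise. Then $\kappa/2\le\ell\le2T_*$.

By (4), the initial level equals $k_0$ with probability bounded below. Condition on this event. Let $\xi_i$ be independent, equal to $1$ with probability $c^2/p$, to $-1$ with probability $1-c^2$, and to $0$ otherwise. By (5), there is a coupling in which each level increment is at least the corresponding $\xi_i$, except with total probability $\ell p^{k_0+\ell-n}$. This error is arbitrarily small for large $C$.

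The $\xi_i$ have mean $\mu$ and variance bounded below. For $\ell$ above a constant, the Berry–Esseen theorem gives

$$\sum_i\xi_i\ge\mu\ell+3\sqrt\ell\ge\kappa$$

with probability bounded below. The last inequality uses $|\mu|\sqrt\ell\le\sqrt2$ when $\mu<0$. For bounded $\ell$, use the event that every $\xi_i$ equals $1$. This proves the first claim.

The run depends on $U$ only through $U|s\rangle$. Replacing $U$ by $UR$, where the Clifford $R$ fixes $s$, replaces $D$ by $R^{-1}D$. Such Cliffords induce all of $\mathrm{GL}(L_s)$: for $s=|0\rangle^{\otimes n}$, take linear changes of variables. Uniformity follows. □

**Lemma 3.2 (Localization).** *If $n\ge CT_*$, then $O(T_*)$ copies produce, with probability at least $\delta$, a list member $s'$ with $\operatorname{dist}(L_s,L_{s'})=O(T_*)$.*

*Proof.* Condition on a level $k$ in the range of Lemma 3.1. Call $s'$ *far* if its distance from $s$ is at least

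$$j=k_0+2T_*+2(H+3)/q.$$

By (2), $j=O(T_*)$. Let $h=\lceil q/2\rceil$. The space $D$ has at most $p^{hk}$ subspaces of dimension $h$. For far $s'$, a uniform $h$-dimensional subspace of $L_s$ lies in $L_{s'}$ with probability at most $p^{-hj}$. Hence

$$\mathbb P\big(\dim(D\cap L_{s'})\ge h\big)\le p^{-h(j-k)}\le\frac1{8N}.$$

With probability at least $7/8$, every far member thus has $\dim(D\cap L_{s'})<q/2$.

Measure $m$ more copies in $M$. Among list members of level at least $q$, select one compatible with the most outcomes. The target is eligible, and it scores at least $c_0m/2$ except with probability $e^{-c_0m/8}$.

For an eligible far $s'$, a clean outcome is uniform over at least $p^{q/2}$ eigenvalue assignments on $M\cap L_{s'}$. The same is true of a noise outcome. So $s'$ scores $c_0m/2$ or more with probability at most

$$2^mp^{-qc_0m/4}\le2^{-qc_0m/8}.$$

Taking $m=\lceil C(1+H/q)\rceil=O(T_*)$ and a union bound finishes the proof. □

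**Lemma 3.3 (Completion).** *Let $j\ge1$ be a known integer. Given a frame of level $k\ge k_0$ with $r=n-k\le j$, one can find $s$ with probability at least $1/2$ from $O(j)$ copies.*

*Proof.* Make the frame computational. The support $A$ of $s$ is an affine subspace of dimension $r$. Draw $m=C(j+1)$ samples. Let $B$ be an affine subspace of least dimension containing at least $3cm/4$ of them, counted with multiplicity.

Except with probability $e^{-\Omega(m)}$, the space $A$ qualifies. Then $\dim B\le r$, and $B$ is spanned by at most $j+1$ samples. Fix such a set of sample indices, and suppose that its span has dimension at most $r$ and differs from $A$. Each other sample lands in this span with probability at most $c/p+p^{-k}\le5c/8$. By Hoeffding's inequality, the span qualifies with probability $e^{-\Omega(m)}$. There are at most $(eC)^{j+1}$ index sets. For large $C$, we obtain $B=A$ with probability at least $3/4$.

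An affine change of variables takes $A$ to $\{0\}^k\times\mathbb F_p^r$. From now on, retain a copy only if its first $k$ outcomes vanish, which has probability at least $c$. The other $r$ qudits then carry a state of the form (1), with weight $c'\ge1-p^{-k}/c_0$.

Run the update on these qudits, and let $r_t$ be $r$ minus their level. By (5), a positive $r_t$ decreases with probability at least $1/(4p)$, and $r_t$ increases with probability at most $1/(100p)$. Thus $Y_t=2^{r_t}-1$ satisfies

$$\mathbb EY_{t+1}\le\Big(1-\frac1{10p}\Big)\mathbb EY_t+\frac1{100p}.$$

After $O(j)$ rounds, $\mathbb P(r_t>0)\le1/5$. If $r_t=0$, the next retained outcome is the target with probability at least $0.99$. Capping the number of copies at ten times an upper bound on its mean loses probability at most $1/10$. The total success probability exceeds $1/2$. □

**Theorem 3.4 (Upper bound).** *Every list of at most $N$ stabilizer states can be identified with probability at least $2/3$ from $O(T_*)$ adaptive Clifford basis measurements. The running time is polynomial in $n$ and $N$.*

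*Proof.* If $n\ge CT_*$ with $C$ large, apply Lemma 3.2 and then Lemma 3.3 in the frame $L_{s'}$. If $k_0\le n<CT_*$, apply Lemma 3.3 with $j=n$ in a random frame, whose level is at least $k_0$ with probability bounded below. If $n<k_0$, guess uniformly in $\mathcal S_n$.

In each case we output $s$ with probability at least $\delta$. Repeat a constant number of times, and estimate the fidelity of each output on a constant number of fresh copies. By (3), the target leads every other stabilizer state by at least $c(1-1/p)$, so it can be selected reliably.

The two exhaustive steps are the scan of the list and the search for $B$. The latter examines $2^{O(T_*)}=N^{O(1)}$ index sets. □

## 4 Growing the target one qudit at a time

Section 5 will reduce the posterior of the target to a process that appends one qudit for each relevant measurement. We first bound the level in that process.

Let $\mathcal E$ be the union of the one-qudit eigenbases of $XZ^a$, $a\in\mathbb F_p$. It has $p^2$ elements. For $s\in\mathcal S_\nu$, a label $w$ and $\chi\in\mathcal E$, define

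$$\operatorname{ext}(s,w,\chi)=\Lambda_w(s\otimes\chi),\qquad \Lambda_w=\sum_{x\in\mathbb F_p}W_w^x\otimes|x\rangle\langle x|.$$

The operator $\Lambda_w$ is Clifford.

**Lemma 4.1 (Extensions).** *The extensions are exactly the members of $\mathcal S_{\nu+1}$ that are not eigenvectors of $Z$ on the last qudit. They form a fraction at least $1-p^{-\nu-1}$ of $\mathcal S_{\nu+1}$. Each determines its parent $s$, and uniform $(w,\chi)$ gives a uniform choice among the $p^{\nu+2}$ extensions of $s$.*

*Proof.* The component $x=0$ determines $s$. The component $x=1$ determines $w$ modulo $L_s$. Once $w$ is fixed, the state determines $\chi$. Any system of coset representatives therefore yields $p^{\nu+2}|\mathcal S_\nu|$ distinct states. There are $p|\mathcal S_\nu|$ eigenvectors of the last $Z$, and $|\mathcal S_{\nu+1}|=(p^{\nu+2}+p)|\mathcal S_\nu|$. Hence every system yields each remaining state exactly once. □

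A frame $M'$ on $\nu+1$ qudits consequently has one of two forms, each associated with a frame $M$ on $\nu$ qudits.

- It is *idle* if its basis is $\{\beta\otimes|x\rangle\}$, with $\beta$ in the basis $M$.
- Otherwise it is *active*. Its basis is $\{\Lambda_{w_0}(\beta\otimes\chi')\}$, where $w_0$ is fixed and $\chi'$ ranges over the eigenbasis of one operator $XZ^{a'}$.

We call $M$ the *reduction* of $M'$.

**Lemma 4.2 (One extension).** *Fix $s$ and $w$, and let $\chi$ be uniform. Put $s'=\operatorname{ext}(s,w,\chi)$, $D=M\cap L_s$, $k=\dim D$ and $k'=k_{M'}(s')$.*

*(i) If $M'$ is idle, then $k'=k$. Moreover $\beta\otimes|x\rangle\sim s'$ if and only if $\beta\sim W_w^xs$.*

*(ii) Let $M'$ be active with $\Lambda_{w_0}=I$. If $w\notin D^\perp$, then $k'=k-1$. If $w\in D^\perp$, then $k'=k+1$ with probability $1/p$, and $k'=k$ otherwise.*

*(iii) In case (ii), $\beta\otimes\chi'\sim s'$ requires $\beta$ and $s$ to agree on $D\cap w^\perp$. Conditional on $k'=k+1$, this compatibility has probability at most $1/p$.*

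*Proof.* Let $\chi$ be an eigenvector of $XZ^a$. Conjugation by $\Lambda_w$ gives

$$L_{s'}=\{(\ell+xw;\ x,\ xa\pm[\ell,w]):\ell\in L_s,\ x\in\mathbb F_p\},$$

with a sign fixed by convention. For an idle frame, the intersection consists of the elements with $x=0$ and $\ell\in D$. The compatibility claim in (i) follows by reading off the component $x$ of $s'$.

In (ii), $M'=M\oplus\langle(1,a')\rangle$. The common elements with $x=0$ correspond to $D\cap w^\perp$, and their eigenvalues on $s'$ are those on $s$. An element with $x=1$ requires $\ell+w\in M$, which is solvable exactly when $w\in L_s+M=D^\perp$. In that case $\ell$ is determined modulo $D$, so $[\ell,w]$ is determined, and exactly one value of $a$ gives a common element. Given $a$, the eigenvalue of $\chi$ is uniform over $p$ values. So is the eigenvalue of this new common element. □

Fix unit vectors $\alpha_1,\dots,\alpha_m$, where $\alpha_t$ is on $\nu_t=n-m+t-1$ qudits. The *growth process* starts from a uniform $s_0\in\mathcal S_{n-m}$ and sets $s_t=\operatorname{ext}(s_{t-1},w_t,\chi_t)$. Here $\chi_t$ is independent and uniform, and $w_t$ has density

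$$(1-c)+c\,p^{\nu_t}|\langle\alpha_t|W_w|s_{t-1}\rangle|^2 \tag{6}$$

with respect to the uniform law. We call the two terms its uniform and biased components. Put

$$\gamma=\frac{p-1}{p^2},\qquad c_1=\frac1{1+\gamma}.$$

Then $c_1^2<p/(p+1)$, because $p^3-p^2-2p+1>0$ for $p\ge2$.

**Proposition 4.3 (Level bound for growth).** *Let $c\ge c_1$ and $T\ge\max\{m,1\}$. Every fixed $n$-qudit frame $M$ satisfies $\mathbb E\,k_M(s_m)\le C\kappa(T)$.*

*Proof.* Reduce $M$ repeatedly to obtain a deterministic frame at every time. Consider one step, using primes for quantities after it.

Let $h$ be convex and differentiable, with $u=h'\ge0$ on $[0,\infty)$. Define

$$\bar u=\mathbb Eu(k),\qquad g=\max_\beta\mathbb E\big[u(k)\mathbf 1\{\beta\sim s\}\big],\qquad \Gamma=\max\big\{g,\ c\bar u+(1-c)\mathbb E[u(k)p^{-k}]\big\},$$

where $\beta$ ranges over the current basis. Thus $g$ measures the best fixed guess for the eigenvalues of the diagonal stabilizers. With $\theta=(1+1/p)c$, put

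$$\Phi=\mathbb Eh(k)+\theta\Gamma,\qquad \eta=\mathbb E\big[u(k)p^{-k}+u(k+1)-u(k-1)\big].$$

We claim that

$$\Phi'\le\Phi\ \text{ at idle steps},\qquad \Phi'\le\Phi+\mu\bar u+(p+3)\eta\ \text{ at active steps}. \tag{7}$$

*Idle steps.* The level is unchanged. A basis state with $x=0$ contributes at most $g$ to $g'$. One with $x\ne0$ is compatible with probability $p^{-k}$ under the uniform component, and with probability at most one under the biased component. Hence $g'\le\Gamma$, and so $\Gamma'\le\Gamma$.

*Active steps.* We may assume $\Lambda_{w_0}=I$. Indeed, $\Lambda_{w_0}^\dagger\Lambda_w$ equals $\Lambda_{w-w_0}$ times a diagonal Clifford on the last qudit, which permutes $\mathcal E$. The law of $w-w_0$ has the form (6) with $\alpha$ replaced by $W_{w_0}^\dagger\alpha$.

Let $\mathcal B$ be the event that the biased component is used and $w\in D^\perp$. The uniform average of $p^\nu\mathbf 1\{w\in D^\perp\}W_w|s\rangle\langle s|W_w^\dagger$ is the projector onto the joint eigenspace of $D$ containing $s$. That eigenspace is spanned by the basis states $\beta\sim s$. Therefore

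$$\mathbb P(\mathcal B\mid s)=c\sum_\beta|\langle\beta|\alpha\rangle|^2\,\mathbf 1\{\beta\sim s\}.$$

It follows that $\mathbb E[u(k)\mathbf 1_{\mathcal B}]=cv$ for some $v$ with $0\le v\le g\le\Gamma$.

By Lemma 4.2(ii),

$$\mathbb E[k'-k\mid s]=(1+1/p)\big[\mathbb P(\mathcal B\mid s)+(1-c)p^{-k}\big]-1.$$

Convexity gives $h(k')-h(k)\le u(k)(k'-k)+u(k+1)-u(k-1)$. Hence

$$\mathbb Eh(k')-\mathbb Eh(k)\le\theta v-\bar u+2\eta. \tag{8}$$

Next fix a new basis state $\beta\otimes\chi'$. If $\beta\not\sim s$, the ratio of their eigenvalues is a nontrivial character of $D$. Its kernel contains $D\cap w^\perp$ for only $p-1$ of the $p^k$ functionals $[\cdot,w]|_D$. On $\mathcal B$, Lemma 4.2(ii)–(iii) makes the new basis state incompatible with probability at least $\gamma$. Thus

$$\mathbb P(\beta\otimes\chi'\sim s'\mid s)\le(1-c)\big(\mathbf 1\{\beta\sim s\}+p^{1-k}\big)+c-\gamma\,\mathbb P(\mathcal B\mid s).$$

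Using $u(k')\le u(k)+u(k+1)-u(k-1)$, we obtain

$$g'\le(1-c)\Gamma+c\bar u-\gamma cv+p\eta.$$

The same inequality bounds the second entry in the definition of $\Gamma'$ by $c\bar u+p\eta$. Since $v\le\Gamma$ and $c(1+\gamma)\ge1$,

$$v+\Gamma'\le c\bar u+p\eta+\max\{v,\ (1-\gamma c)v+(1-c)\Gamma\}\le c\bar u+p\eta+\Gamma.$$

Combining this with (8) and $\theta c-1=\mu$ proves (7).

*Choice of $h$.* First take $h(k)=k^2$. Then $\eta\le5$ and $\bar u\le2\sqrt\Phi$, and the initial potential is $O(1)$ by (4). Writing $\mu_+=\max\{\mu,0\}$, the largest potential $\Phi_*$ obeys $\Phi_*\le CT+2\mu_+T\sqrt{\Phi_*}$. Therefore

$$\mathbb Ek\le\sqrt{\Phi_*}\le\sqrt{CT}+2\mu_+T.$$

For $\mu<0$, also take $h(k)=\cosh\varepsilon k$ with $\varepsilon=|\mu|/(6(p+3))$. Then

$$\eta\le3\varepsilon^2\,\mathbb Eh,\qquad \bar u\ge\varepsilon(\mathbb Eh-1),\qquad \Phi\le2\,\mathbb Eh.$$

At an active step, (7) gives $\Phi'-\Phi\le|\mu|\varepsilon(1-\Phi/4)$. The potential never exceeds the larger of $4$ and its initial value. Thus $\mathbb Ek\le\Phi/\varepsilon=O(1/|\mu|)$. □

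## 5 The level bound for arbitrary strategies

A record consists of the private randomness and the $T$ outcomes, whose stabilizer states we denote by $\phi_1,\dots,\phi_T$. Let $\mathbb P_0$ be its law on maximally mixed copies. On copies of $\rho_s$, its density with respect to $\mathbb P_0$ is $F=F_{\{1,\dots,T\}}$, where

$$F_J(s)=\prod_{t\in J}\big(1-c+cX_{\phi_t}(s)\big). \tag{9}$$

We write $\mathbb E_s$ for the uniform average over $\mathcal S_n$ with the record held fixed.

### 5.1 Distant frames decouple

We use the following formula [10, Theorem 4.3 and Section 5.1]. Consider the $m$-dimensional subspaces $\Sigma\le\mathbb F_p^{2m}$ that contain the all-ones vector and satisfy $x\cdot x=y\cdot y$ for all $(x,y)\in\Sigma$. For $p=2$, this equation is read modulo $4$. There are $\prod_{i=0}^{m-2}(p^i+1)\le p^{m(m-1)/2}$ such subspaces, and

$$p^{nm}\,\mathbb E_s|s\rangle\langle s|^{\otimes m}=z_m\sum_\Sigma R(\Sigma),\qquad R(\Sigma)=\Big(\sum_{(x,y)\in\Sigma}|x\rangle\langle y|\Big)^{\otimes n}. \tag{10}$$

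Here $z_m=\prod_{i=0}^{m-2}(1+p^{i-n})^{-1}\in[1-p^{m-n},1]$.

**Lemma 5.1 (Moments).** *For stabilizer states $\psi_1,\dots,\psi_m$, we have $\mathbb E_s\prod_iX_{\psi_i}\le p^{m^2}$. Let $\Delta\le n$, and split the indices into two groups such that frames in different groups have distance at least $\Delta$. The two corresponding products $Q_1,Q_2$ satisfy*

$$|\mathbb E_s[Q_1Q_2]-\mathbb E_sQ_1\,\mathbb E_sQ_2|\le3p^{m^2-\Delta/2}.$$

*Proof.* Put $\psi=\bigotimes_i\psi_i$ and $L_i=L_{m+i}=L_{\psi_i}$. The number $\langle\psi|R(\Sigma)|\psi\rangle$ is the inner product of $\psi\otimes\bar\psi$ with the vector $\sum_{z\in\Sigma\otimes\mathbb F_p^n}|z\rangle$. This is an unnormalized stabilizer state of squared norm $p^{mn}$.

The dot-product complement of $\Sigma$ is $\{(x,-y):(x,y)\in\Sigma\}$, and complex conjugation negates $Z$-labels. Equation (3) therefore gives

$$|\langle\psi|R(\Sigma)|\psi\rangle|^2\le p^{e-mn},\qquad e=\dim\Big((\Sigma\otimes V)\cap\bigoplus_{i=1}^{2m}L_i\Big).$$

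Choose a set $I$ of $m$ coordinates that parametrize $\Sigma$, so that the others satisfy $z_j=\sum_{i\in I}a_{ji}z_i$. The intersection embeds in $\bigoplus_{i\in I}L_i$. Hence $e\le mn$, and (10) gives the first claim.

Suppose that $a_{ji}\ne0$ for coordinates $i,j$ in different groups. The requirement $z_j\in L_j$ then imposes at least $\operatorname{dist}(L_i,L_j)\ge\Delta$ independent conditions. Such a term has modulus at most $p^{-\Delta/2}$.

Every other $\Sigma$ is a direct sum across the two groups. Each summand is isotropic for $x\cdot x'-y\cdot y'$, so each has exactly half the dimension of its ambient space. Each also contains its all-ones vector. These $\Sigma$ therefore correspond exactly to pairs of terms in the expansions of $\mathbb E_sQ_1$ and $\mathbb E_sQ_2$. The normalizing factors differ by at most $2p^{m-n}$. Summing the errors proves the second claim. □

**Lemma 5.2 (Decoupling).** *Let $CT^2\le\Delta\le n$. Fix a record, a frame $M$ and $J\subseteq\{1,\dots,T\}$. Suppose that every $L_{\phi_t}$ with $t\notin J$ has distance at least $\Delta$ from $M$ and from every $L_{\phi_i}$ with $i\in J$. With $k=k_M(s)$, the function*

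$$y(k)=\mathbb E_s[F\mid k]-\mathbb E_s[F_{J^c}]\,\mathbb E_s[F_J\mid k]$$

*satisfies $\|y\|_2:=(\mathbb E_s\,y(k)^2)^{1/2}\le1$.*

*Proof.* We first show that $y$ is a polynomial of degree at most $T$ in $p^k$. Expand (9) using (3). A product $\prod_i\langle s|W_i|s\rangle$ vanishes unless the span $K$ of its labels lies in $L_s$. In that case, its average over the basis $L_s$ is $p^{-n}\operatorname{tr}\prod_iW_i$, which does not depend on $L_s$. It therefore suffices to treat $\mathbb P(K\le L_s\mid k)$ for isotropic $K$ of dimension $b\le T$.

Put $a=\dim(K\cap M)$. Given $K\le L_s$, the space $L_s/K$ is a uniform frame in $K^\perp/K$. It meets the frame $((M\cap K^\perp)+K)/K$ in dimension $k-a$. By Bayes' rule and (4),

$$\mathbb P(K\le L_s\mid k)\ \propto\ \frac{\pi_{n-b}(k-a)}{\pi_n(k)}\ \propto\ \prod_{i=0}^{a-1}(p^k-p^i)\prod_{i=0}^{b-a-1}(1-p^{k+i-n}).$$

This holds for all $0\le k\le n$, and the right side has degree $b$ in $p^k$.

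Write $y(k)=\sum_{j=0}^Ty_jp^{jk}$. Lagrange interpolation at $1,p,\dots,p^T$, followed by (4), gives

$$\sum_j|y_j|\le p^{O(T^2)}\max_{0\le i\le T}|y(i)|\le p^{O(T^2)}\|y\|_2.$$

By (3), $p^{jk}$ is the average of $X_\beta^{j+1}$ over the basis $M$. Also, $F_J$ and $F_{J^c}$ are convex combinations of products of the $X_{\phi_t}$. Lemma 5.1 gives

$$|\mathbb E_s[y(k)p^{jk}]|\le3p^{(2T+1)^2-\Delta/2},\qquad 0\le j\le T.$$

Thus $\|y\|_2^2\le p^{O(T^2)-\Delta/2}\|y\|_2$, which proves the claim for large $C$. □

### 5.2 Nearby frames form a growth process

Call a record *fresh* if the following holds for every $J$ with $|J|\ge2$ and $\dim\bigcap_{i\in J}L_{\phi_i}\ge n/2$. Some Pauli operator has all the states $\phi_i$, $i\in J$, as eigenvectors, with a common eigenvalue for $i<\max J$ and a different eigenvalue for $i=\max J$.

**Lemma 5.3 (Freshness).** *Every strategy satisfies $\mathbb P_0(\text{the record is not fresh})\le2^Tp^{T-n/2}$.*

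*Proof.* Fix $J$, put $t=\max J$, and condition on the record before time $t$. Let $K$ consist of the labels in $\bigcap_{i\in J\setminus\{t\}}L_{\phi_i}$ on which these earlier states have equal eigenvalues. It has codimension at most $T$ in that intersection. Let $\Pi$ project onto their common eigenspace of $K$.

Under $\mathbb P_0$, the conditional mean of $|\phi_t\rangle\langle\phi_t|$ is $I/p^n$. Hence $\langle\phi_t|\Pi|\phi_t\rangle$ has mean $1/|K|$. If $J$ violates freshness, then $\phi_t$ has the same eigenvalues on $K\cap L_{\phi_t}$, a space of dimension at least $n/2-T$. In that case

$$\langle\phi_t|\Pi|\phi_t\rangle=\frac{|K\cap L_{\phi_t}|}{|K|}\ge\frac{p^{n/2-T}}{|K|}.$$

Apply Markov's inequality and sum over $J$. □

**Theorem 5.4 (Universal level bound).** *Let $c\ge c_1$, $T\ge1$ and $n\ge CT^3$. Run any $T$-copy strategy on $\rho_s$, with $s$ uniform in $\mathcal S_n$. Every frame $M$ computed from the record satisfies*

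$$\mathbb E\,k_M(s)\le C\kappa(T).$$

*Proof.* Fix a fresh record, and hence $M$. Take $\Delta=\Theta(T^2)$ as in Lemma 5.2. Join two of the frames $M,L_{\phi_1},\dots,L_{\phi_T}$ when their distance is less than $\Delta$. Let $J$ index the outcomes in the component of $M$, so that Lemma 5.2 applies.

Intersecting the frames of this component along a spanning tree loses at most $\Delta$ dimensions at each step. Their common intersection therefore has dimension at least $n-T\Delta\ge n/2$.

List the outcomes in $J$ chronologically as $\psi_1,\dots,\psi_m$. Freshness applies to every initial segment of length at least two. We claim that, after one Clifford change of coordinates,

$$\psi_t=\alpha_t\otimes|1\rangle\otimes|0\rangle^{\otimes(m-t)}. \tag{11}$$

Take the Pauli operator separating $\psi_m$ from its predecessors. After rescaling and taking a power, its two eigenvalues are $1$ and $e^{2\pi i/p}$. Map it to $Z$ on the last qudit. That qudit is now $|1\rangle$ in $\psi_m$ and $|0\rangle$ in all earlier states. Remove it from the earlier states and repeat. Their separating operators are diagonal on that qudit, so they restrict to separating operators. When only $\psi_1$ remains, map it to a computational state ending in $1$. This proves (11).

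Let $\mathcal G\subseteq\mathcal S_n$ consist of the states obtained by $m$ successive extensions. By Lemma 4.1, its complement has probability at most $p^{T-n}$. Its uniform law is generated by uniform $s_0$, $w_t$ and $\chi_t$. In this representation, (11) gives

$$X_{\psi_t}(s_m)=p^{\nu_t}|\langle\alpha_t|W_{w_t}|s_{t-1}\rangle|^2.$$

Weighting the uniform law on $\mathcal G$ by $F_J$ thus produces exactly the growth process. Write $k=k_M(s)$, and let $b=O(\kappa(T))$ be the bound in Proposition 4.3. Then

$$\mathbb E_s[(k-b)F_J\mathbf 1_{\mathcal G}]\le0.$$

Since $k\le p^k$, Cauchy–Schwarz and Lemma 5.1 give $\mathbb E_s[kF_J\mathbf 1_{\mathcal G^c}]\le p^{O(T^2)-n/2}$. Lemma 5.1 also gives $\mathbb E_sF_{J^c}\le p^{T^2}$. By Lemma 5.2 and (4),

$$\mathbb E_s[(k-b)F]\le p^{O(T^2)-n/2}+\|k-b\|_2\,\|y\|_2=O(\kappa(T)).$$

For any record, $\mathbb E_s[kF]\le p^{(T+2)^2}$ by Lemma 5.1. Records that are not fresh therefore contribute at most one in total, by Lemma 5.3. Finally,

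$$\mathbb E\,k_M(s)=\mathbb E_0\mathbb E_s[kF]\qquad\text{and}\qquad\mathbb E_0\mathbb E_sF=1.$$

Averaging over records proves the theorem. □

## 6 Hard lists

**Theorem 6.1 (Lower bound).** *For all $N\ge2$ and $c\in[c_0,1]$, we have $\mathsf T(N,c)\ge\delta T_*$.*

*Proof.* First let $c\ge c_1$, and put $T=\lfloor\delta T_*\rfloor$. At least one copy is always needed, so assume $T\ge1$. Then $H\ge1/\delta$, and we may take $N$ to be large. Choose any $n$ with $CT_*^3\le n\le N^{1/8}$, and set $B=N^{1/4}$.

For each sequence $\phi\in\mathcal S_n^T$, define $f_\phi(s)=F(s)\mathbf 1\{F(s)\le B\}$. Draw a list $\mathcal L$ of $N$ independent uniform stabilizer states. By Hoeffding's inequality, the bound

$$\frac1N\sum_{s\in\mathcal L}f_\phi(s)\ge\mathbb E_sf_\phi-\frac1{20} \tag{12}$$

fails for a given $\phi$ with probability at most $e^{-\sqrt N/200}$. There are at most $p^{3n^2T}$ sequences, and $n^2T\le N^{1/4}H$. A repeated list entry has probability at most $N^2p^{-n^2/2}$, which is small because $n\ge CH^{3/2}$. Fix a list of distinct states satisfying (12) for every $\phi$.

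Now take any $T$-copy strategy, which may depend on $\mathcal L$. Run it first on a uniform target in $\mathcal S_n$. With $k_t=\dim(L_{\phi_t}\cap L_s)$, we have $F(s)\le p^{\sum_tk_t}$. Theorem 5.4, applied to each frame $L_{\phi_t}$, and (2) give

$$\mathbb E\sum_tk_t\le CT\kappa(T)\le2C\delta H.$$

For small $\delta$, Markov's inequality yields $\mathbb E_0\mathbb E_sf_\phi=\mathbb P(F(s)\le B)\ge19/20$.

Average (12) over $\mathbb P_0$. For a uniform target in $\mathcal L$, we obtain $\mathbb P(F(s)\le B)\ge9/10$. If $\hat s$ is the strategy's output, then

$$\mathbb P(\hat s=s)\le\frac1{10}+\frac1N\,\mathbb E_0f_\phi(\hat s)\le\frac1{10}+N^{-3/4}<\frac23.$$

Finally let $c<c_1$. A learner holding copies of weight $c_1$ can simulate weight $c$. With probability $1-c/c_1$, it replaces an outcome by a private sample from the maximally mixed outcome law. Hence $\mathsf T(N,c)\ge\mathsf T(N,c_1)=\Omega(H)$, since $c_1$ is strictly subcritical. Now use $T_*\le H$. □

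Theorems 3.4 and 6.1 together prove the table in Section 1.2.

## 7 Collective measurements and Clifford circuits

**Proposition 7.1 (Measurements on several copies).** *Arbitrary collective measurements need $\Omega(\sqrt H)$ copies for some list, even without noise. For qubits and every $c\ge c_0$, two-copy Bell measurements and single-copy Clifford measurements identify every list from $O(\sqrt H)$ copies.*

*Proof.* The list $\mathcal S_m$ has between $p^{m^2/2}$ and $p^{3m^2}$ members. Its $T$-fold copies lie in dimension $p^{mT}$. Any measurement therefore has average success probability at most $p^{mT-m^2/2}$. Taking $m=\lfloor\sqrt{(\log_pN)/3}\rfloor$ gives the lower bound.

For qubits, a Bell measurement on $s\otimes s$ is uniform on a fixed coset of $L_s$ [3]. If either copy is maximally mixed, the outcome is uniform on $V$. The difference of two outcomes is thus uniform on $L_s$ with probability $c^4$, and otherwise uniform on $V$.

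Take $m=\lceil C\sqrt H\rceil$ differences, and select a list member whose frame contains the most. The target scores at least $c_0^4m/2$ with probability at least $7/8$. A member at distance at least $m$ does so with probability at most $2^{m-c_0^4m^2/2}\le1/(8N)$. This replaces Lemma 3.2, and the proof of Theorem 3.4 applies with $\sqrt H$ in place of $T_*$. □

For fixed $c$, two-copy Clifford measurements on qubits therefore improve the worst-case order of the copy count exactly when $c\le\sqrt{2/3}$.

**Corollary 7.2 (Clifford circuits).** *Fix $c>\sqrt{2/3}$, and let $n\le G\le n^2/\log_2n$. Consider the $n$-qubit states prepared from $|0\rangle^{\otimes n}$ by at most $G$ Hadamard, phase and CNOT gates. They can be learned from $O(\sqrt{G\log n})$ adaptive single-copy Clifford measurements of (1). Collective measurements need the same order of copies, even at $c=1$.*

*Proof.* The list has $H=O(G\log n)$, so Theorem 3.4 gives the upper bound. Every $m$-qubit stabilizer state can be prepared with $O(m^2/\log m)$ gates [16]. For large $n$, the list thus contains $\mathcal S_m$, padded with zeros, where $m=\lfloor\delta\sqrt{G\log_2n}\rfloor$. The dimension bound in Proposition 7.1 requires $\Omega(m)$ copies. □

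## 8 Interpretation and scope

Proposition 4.3 explains the factor $c^2$ without reference to a particular update. At high level, an active step avoids a loss essentially only when the current copy is clean and the eigenvalues of the diagonal stabilizers are guessed correctly. Another clean copy supplies such a guess with probability $c$. For $c\ge c_1$, the potential shows that recycling older guesses gives no sustained improvement. For qubits the margin is narrow, since $c_1=0.8$ and $\sqrt{2/3}\approx0.816$.

The lower bounds beyond $\sqrt{\log N}$ concern stabilizer measurements. The lists in Theorem 6.1 are typically almost orthogonal, so they give no such obstruction for arbitrary POVMs. We do not determine whether other lists produce a transition for all single-copy measurements. Our hard lists are also much smaller than $\mathcal S_n$, and we claim no transition in the copy complexity of learning an unrestricted stabilizer state. The algorithm runs in time polynomial in the list size, so Corollary 7.2 does not give running time polynomial in $G$.

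## References

[1] L. Bittel, J. Eisert, W. Gong, A. A. Mele and L. Schatzki, *Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements*, arXiv:2610.02031 (2026).

[2] S. Schubr, *Sharp noise transitions for an adaptive single-copy stabilizer-learning process*, Luminary Research Archive, edition 2 (2026).

[3] A. Montanaro, *Learning stabilizer states by Bell sampling*, arXiv:1707.04012 (2017).

[4] R. Chang, M. C. Caro, M. Larocca and M. West, *Sample-optimal learning of stabilizer states*, arXiv:2609.10974 (2026).

[5] A. W. Harrow and A. Winter, *How many copies are needed for state discrimination?*, IEEE Transactions on Information Theory 58 (2012), 1–2.

[6] H.-Y. Huang, R. Kueng and J. Preskill, *Predicting many properties of a quantum system from very few measurements*, Nature Physics 16 (2020), 1050–1057.

[7] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, *Learning quantum states and unitaries of bounded gate complexity*, PRX Quantum 5 (2024), 040306.

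[8] M. Hinsche and J. Helsen, *Single-copy stabilizer testing*, arXiv:2410.07986 (2024).

[9] S. Arunachalam and L. Schatzki, *Optimal stabilizer testing and learning with limited quantum memory*, arXiv:2607.02444 (2026).

[10] D. Gross, S. Nezami and M. Walter, *Schur–Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations*, Communications in Mathematical Physics 385 (2021), 1325–1393.

[11] L. Tang and T. Steckmann, *Learning noise-robust stabilizer structure via Bell sampling*, arXiv:2610.03307 (2026).

[12] A. L. Zabokritskiy, *Stabilizer learning under global depolarizing noise with polynomial copies and $2^t$ time*, arXiv:2611.03324 (2026).

[13] S. Chen, W. Gong, Q. Ye and Z. Zhang, *Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation*, Proceedings of STOC 2025, 429–438.

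[14] S. Verdú and T. S. Han, *A general formula for channel capacity*, IEEE Transactions on Information Theory 40 (1994), 1147–1157.

[15] R. Kueng and D. Gross, *Qubit stabilizer states are complex projective 3-designs*, arXiv:1510.02767 (2015).

[16] S. Aaronson and D. Gottesman, *Improved simulation of stabilizer circuits*, Physical Review A 70 (2004), 052328.
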